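# Efficient Double Machine Learning with Slow Learners in Partially Linear Endogenous Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double machine learning (DML) gives confidence intervals of length $N^{-1/2}$ for the linear coefficient of a partially linear endogenous model if the nuisance learners converge faster than $N^{-1/4}$. We determine the exact cost of slower learners when the instrument has additive independent noise. There is an explicit nonincreasing sequence of information matrices $I_0,I_1,\ldots$, whose first member is the classical semiparametric information. Suppose the learners are only known to have errors of order $N^{-a}$ in $L^p$, where $\frac1{2k+4}<a<\frac1{2k+2}$ and $p>2k+2$. Then the optimal asymptotic variance is $I_k^{-1}$. No procedure does better, even if it knows the noise law, and a cross-fitted estimator that does not know this law comes arbitrarily close. Slow learners thus cost a constant factor that grows in steps, and the parametric rate is lost only if $I_k$ is singular. With a bounded treatment, a relevant instrument, and light-tailed noise, including Gaussian noise, every polynomial learning rate suffices. For Gaussian noise and a polynomial first stage, we also find the slower minimax rate.

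## 1 Introduction

Partially linear models describe the effect of a few covariates $X$ on a response $Y$ by a coefficient and leave the other covariates $W$ to flexible regression. If a hidden variable $H$ affects both $X$ and $Y$, the coefficient can be recovered with an instrument $A$. Emmenegger and Bühlmann (2021) study this problem in the structural equation model (SEM)
$$Y\leftarrow X^T\beta+g_Y(W)+h_Y(H)+\varepsilon_Y .$$
They look for short and valid confidence intervals for $\beta$ when $m_A=\mathbb E[A|W]$, $m_X=\mathbb E[X|W]$, and $m_Y=\mathbb E[Y|W]$ are estimated by machine learning.

Their theory builds on the double machine learning (DML) method of Chernozhukov et al. (2018) and inherits its central assumption. If $m_A$ is learned with error $\delta_N$, and $m_X,m_Y$ with error $\tau_N\ge\delta_N$, then the product $\delta_N\tau_N$ must be $o(N^{-1/2})$. This fails, for instance, for Lipschitz functions of three or more covariates. We ask how short a valid interval can be without this assumption.

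We work with the model
$$
\begin{aligned}
A&=m_A(W)+\varepsilon, &&\varepsilon\text{ independent of }W,\quad \mathbb E[\varepsilon]=0,\\
Y&=X^T\beta+g(W)+U, &&\mathbb E[U|A,W]=0,
\end{aligned}\tag{1}
$$
where $A\in\mathbb R^q$ and $X\in\mathbb R^d$. The law of $\varepsilon$ is unknown, the dependence of $X$ on $(A,W)$ is unrestricted, and $U$ may be heteroscedastic and correlated with $X$.

The SEM above has the form (1) whenever $A\leftarrow g_A(W)+\varepsilon_A$ with $\varepsilon_A$ independent of $(W,H,\varepsilon_Y)$. All but one of the simulation designs of Emmenegger and Bühlmann are of this kind. The case $X=A$ is partially linear regression with independent treatment noise.

### 1.1 Our Contribution

We find the efficiency bound of model (1) as a function of the quality of the learners. For simplicity, let $d=q=1$ here, let $U$ have constant conditional variance $\sigma^2$, and let $\varepsilon$ have a smooth density $\rho$. Write $f(\varepsilon,W)=\mathbb E[X|A,W]$ for the first stage, and put
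$$
I_k=\frac1{\sigma^2}\min_{b_0,\ldots,b_k}\mathbb E\bigg[\Big(f(\varepsilon,W)-\sum_{j=0}^k b_j(W)\frac{\rho^{(j)}(\varepsilon)}{\rho(\varepsilon)}\Big)^2\bigg].
$$
Our main result, Theorem 4.1, states that the optimal asymptotic variance is exactly $I_k^{-1}$ if
$$\delta_N^{k+1}\tau_N\ll N^{-1/2}\ll\delta_N^k\tau_N .$$
The DML regime is $k=0$. Each time the learners fall below another threshold, one more component of the first stage becomes unusable. The theorem covers multivariate $A$ and $X$, heteroscedastic errors, and densities without any smoothness.

Two consequences stand out. First, take $X=A$. When the product condition first fails, the information drops from $\operatorname{Var}(\varepsilon)/\sigma^2$ to
$$I_1=\frac{\operatorname{Var}(\varepsilon)-1/\mathcal J}{\sigma^2},\tag{2}$$
where $\mathcal J$ is the Fisher information of $\varepsilon$ for location. What remains is the gap in the Cramér–Rao inequality, which vanishes only for Gaussian noise.

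Second, Gaussian noise is no obstacle in an instrumental variable model unless the first stage is a polynomial in $A$. In particular, it is no obstacle if the treatment is binary.

The introductory example of Emmenegger and Bühlmann illustrates the second point. There, $W$ is symmetric, $A=3\tanh(2W)+\varepsilon$ with Gaussian $\varepsilon$, and $A$ enters $X$ through $-|A|$. By symmetry, $\mathbb E[\varepsilon X]=-\mathbb E[\varepsilon|A|]=0$. The linear instrument of DML therefore has no strength at all, which helps explain the wide DML intervals reported there. Yet $I_k>0$ for every $k$. In this example, valid intervals of length $N^{-1/2}$ exist for learners of any polynomial rate.

### 1.2 Additional Literature

The closest work concerns $X=A$. Mackey et al. (2018) show that second-order orthogonal moments exist if and only if the treatment noise is not Gaussian. Jin et al. (2025) show that DML has the optimal rate for Gaussian noise. For other noise, they obtain higher-order robustness from polynomials built on estimated cumulants. Our estimator uses their device, with several degrees at once and with weights that depend on $W$. Their results concern rates. To our knowledge, no sharp constant was known for black-box learners beyond the product condition, even for $X=A$.

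We treat the learners as black boxes in the sense of Balakrishnan et al. (2023). This differs from the theory of higher-order influence functions (Robins et al., 2008), which exploits known smoothness of the nuisance functions.

The ratios $\rho^{(j)}/\rho$ go back to Bhattacharyya (1946). Waterman and Lindsay (1996) and Bonhomme et al. (2024) project them out of parametric scores to gain higher-order orthogonality; see Bonhomme et al. (2026) for moment models. Our lower bound shows that, in model (1), no estimator can recover the information removed by such a projection. Guo et al. (2022) use nonlinear first stages to guard against invalid instruments. Eckles et al. (2025) use a known noise law to balance a latent variable in regression discontinuity designs.

The lower bound borrows three ideas. Nuisance functions are randomized over many small cells, as in Robins and Ritov (1997). Laws are tilted to absorb a violated moment condition, as in Armstrong and Kolesár (2021). Finally, Lemma C.1 is a higher-order form of the score identity of Stam (1959) and Blachman (1965).

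*Outline of the Paper.* Section 2 defines the information matrices, and Section 3 constructs the estimator. Section 4 states the efficiency bound, Section 5 evaluates it in examples, and Section 6 concludes. All proofs are in the appendix.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\operatorname{TV}$ for total variation distance. For a multi-index $\gamma$, the symbols $|\gamma|$, $\gamma!$, $x^\gamma$, and $\partial^\gamma$ have their usual meanings. The standard normal distribution function is $\Phi$. Positive constants $c$ and $C$ may change from line to line.

## 2 A Sequence of Information Matrices

Efficiency bounds are local. We fix a law $P_0$ in model (1), with coefficient $\beta_0$ and nuisance functions $m_A^0,m_X^0,m_Y^0,g^0$.

**Assumption 2.1.**

1. The random vector $W$ has no atoms, and $m_A^0$ and $g^0$ are bounded. The noise $\varepsilon$ has a Lebesgue density $\rho$, and $\mathbb E[e^{c|\varepsilon|}]<\infty$ for some $c>0$.
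2. The conditional law of $(X,Y)$ given $(\varepsilon,W)=(r,w)$ has a version $\kappa_{r,w}$, defined for all $r\in\mathbb R^q$, with the following properties. Under $\kappa_{r,w}$, the variable $U=Y-X^T\beta_0-g^0(w)$ has mean zero and variance $\sigma^2(r,w)\ge c$, and $X$ has mean $f(r,w)$. Every moment of $U$ and of $X-f(r,w)$ is bounded in $(r,w)$.
3. For all $r,x,w$, we have $|f(r,w)|\le C(1+|r|)^C$ and $|\mathbb E[f(\varepsilon+x,w)-f(\varepsilon,w)]|\le C|x|(1+|x|)^C$.

The last inequality holds if $f$ is Lipschitz in $r$, uniformly in $w$. For Gaussian noise, it follows from the growth bound on $f$.

The *Appell polynomials* of a random vector $T\in\mathbb R^q$ with finite moments are defined by the identity of formal power series
$$\sum_\gamma a^T_\gamma(x)\frac{z^\gamma}{\gamma!}=\frac{e^{z\cdot x}}{\mathbb E[e^{z\cdot T}]}.\tag{3}$$
The polynomial $a_\gamma^T$ has leading term $x^\gamma$, and its coefficients are polynomials in the moments of $T$. For standard Gaussian $T$, these are the Hermite polynomials.

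**Definition 2.2.** Let $\mathcal B_k$ be the orthogonal complement of $\{a_\gamma^\varepsilon:|\gamma|>k\}$ in $L^2(\rho)$. For each $w$, let $f_k(\cdot,w)$ be the coordinatewise projection of $f(\cdot,w)$ on $\mathcal B_k$ with respect to the weight $\rho/\sigma^2(\cdot,w)$. The *information of order $k$* is
$$I_k=\mathbb E\bigg[\frac{(f-f_k)(f-f_k)^T}{\sigma^2}(\varepsilon,W)\bigg].$$

**Proposition 2.3.** *Under Assumption 2.1, a function $s\in L^2(\rho)$ belongs to $\mathcal B_k$ if and only if there is a polynomial $\pi_s$ of degree at most $k$ such that*
$$\mathbb E[s(\varepsilon)e^{z\cdot\varepsilon}]=\pi_s(z)\,\mathbb E[e^{z\cdot\varepsilon}]\quad\text{for all }z\in i\mathbb R^q.\tag{4}$$
*Equivalently, $s\rho=\pi_s(-\partial)\rho$ in the sense of distributions. In particular, $\mathcal B_k$ has finite dimension.*

Thus $\mathcal B_0$ consists of the constants, and $I_0$ is the classical information for the conditional moment restriction in (1) (Chamberlain, 1992). If the ratios $\partial^\gamma\rho/\rho$ with $|\gamma|\le k$ exist in $L^2(\rho)$, they span $\mathcal B_k$. This gives the formula in Section 1.1.

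The next result describes when information survives at every order.

**Proposition 2.4.** *Suppose Assumption 2.1 holds and $I_0$ is nonsingular.*

*(a) If $X$ is bounded and $\mathbb E[e^{c|\varepsilon|}]<\infty$ for all $c$, then every $I_k$ is nonsingular.*

*(b) If $\varepsilon$ is Gaussian, then $\mathcal B_k$ is the space of polynomials of degree at most $k$. Hence $t^TI_kt=0$ if and only if $t^Tf(\cdot,w)$ is such a polynomial for almost all $w$.*

*(c) If $d=q=1$, the first stage is affine in $r$, and $\varepsilon$ is not Gaussian, then every $I_k$ is positive.*

## 3 Formulation of the Estimator and its Asymptotic Properties

We observe $N$ independent copies of $(A,W,X,Y)$. Fix integers $0\le k<L$. Let $a$ be the vector of the polynomials $a_\gamma^\varepsilon$ with $k<|\gamma|\le L$. We use instruments of the form $\Gamma(W)a(\varepsilon)\in\mathbb R^d$, where $\Gamma$ is a matrix-valued weight function.

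Split the sample into a fixed number $K\ge2$ of folds of equal size. For each fold, proceed as follows.

1. Train $\hat m_A,\hat m_X,\hat m_Y$, and $\hat\Gamma$ on the other folds.
2. On the fold, compute $\hat R_{A,i}=A_i-\hat m_A(W_i)$, and likewise $\hat R_{X,i}$ and $\hat R_{Y,i}$.
3. Let $\hat a$ be the vector of Appell polynomials of degrees $k+1,\ldots,L$ of the empirical law of the $\hat R_{A,i}$ in the fold. Set $\hat h_i=\hat\Gamma(W_i)\hat a(\hat R_{A,i})$.

The estimator is
$$\hat\beta=\hat J^{-1}\frac1N\sum_{i=1}^N\hat h_i\hat R_{Y,i},\qquad \hat J=\frac1N\sum_{i=1}^N\hat h_i\hat R_{X,i}^T.\tag{5}$$
We estimate its asymptotic variance by $\hat\Sigma=\hat J^{-1}\hat\Omega\hat J^{-T}$, where $\hat\Omega=N^{-1}\sum_i\hat h_i\hat h_i^T(\hat R_{Y,i}-\hat R_{X,i}^T\hat\beta)^2$.

For $k=0$, $L=1$, and constant weights, this is DML with a centered instrument. A larger $k$ deletes the low-degree components of the instrument, which carry most of the learning bias. No density or density derivative is estimated.

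Write $\Delta_A=m_A-\hat m_A$, and similarly $\Delta_X$ and $\Delta_Y$. Their norms are taken over $W$, given the training data. The law of the data may change with $N$.

**Assumption 3.1.** Model (1) holds with bounded $\beta$, and every moment of $(A,X,Y)$ is bounded in $N$. For some $p>2k+2$ and $\delta_N,\tau_N\to0$, the following hold in each fold.

1. We have $\|\Delta_A\|_p=O_P(\delta_N)$ and $\|\Delta_X\|_2+\|\Delta_Y\|_2=O_P(\tau_N)$. Every moment of the three errors is $O_P(1)$.
2. The function $\hat\Gamma$ is uniformly bounded, and $\|\hat\Gamma-\Gamma\|_2=o_P(1)$ for a bounded deterministic $\Gamma$.
3. The matrices $J=\mathbb E[hX^T]$ and $\Omega=\mathbb E[hh^TU^2]$ have bounded inverses, where $h=\Gamma(W)a(\varepsilon)$.

**Theorem 3.2.** *Under Assumption 3.1, we have*
$$\hat\beta-\beta=J^{-1}\frac1N\sum_{i=1}^Nh_iU_i+O_P(\delta_N^{k+1}\tau_N)+o_P(N^{-1/2})$$
*and $\hat\Sigma=J^{-1}\Omega J^{-T}+o_P(1)$. If $\sqrt N\delta_N^{k+1}\tau_N\to0$, then $\sqrt N\hat\Sigma^{-1/2}(\hat\beta-\beta)$ is asymptotically standard Gaussian.*

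Under $P_0$, we choose the weight
$$\Gamma_L(W)=\mathbb E[Xa(\varepsilon)^T|W]\;\mathbb E[U^2a(\varepsilon)a(\varepsilon)^T|W]^{-1}.$$
It involves finitely many regressions on $W$. By Assumption 3.1, they only need to be learned consistently.

**Proposition 3.3.** *Under Assumption 2.1, the function $\Gamma_L$ is bounded and gives $J=\Omega=:I_{k,L}$. The matrices $I_{k,L}$ increase to $I_k$ as $L\to\infty$.*

## 4 The Efficiency Bound

We now regard the trained learners as fixed functions, namely $m_A^0,m_X^0,m_Y^0$. We consider all laws near $P_0$ for which these functions have a stated accuracy.

Let $0<\delta_N\le\tau_N\to0$ and $2\le p<\infty$. For $\eta>0$, let $\mathcal P_N(\eta)$ be the set of pairs $(P,\beta)$ in model (1) such that:

- the pair $(\varepsilon,W)$ has the same law as under $P_0$;
- $\|m_A-m_A^0\|_p\le\delta_N$ and $\|m_X-m_X^0\|_p+\|m_Y-m_Y^0\|_p\le\tau_N$;
- $\operatorname{TV}(P,P_0)+|\beta-\beta_0|\le\eta$, and $\|(A,X,Y)\|_j\le B_j$ for all integers $j\ge1$.

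Here the $B_j$ are fixed constants, chosen large enough in terms of $P_0$.

Let $\ell\ge0$ be a bounded continuous loss whose sublevel sets are convex and symmetric. Define
$$\mathcal R_N(\eta)=\inf_{\tilde\beta}\ \sup_{(P,\beta)\in\mathcal P_N(\eta)}\mathbb E_P\big[\ell\big(\sqrt N(\tilde\beta-\beta)\big)\big].$$
The infimum runs over all estimators. They may use complete knowledge of $P_0$, including the noise law.

**Theorem 4.1.** *Suppose Assumption 2.1 holds and $\sqrt N\delta_N^k\tau_N\to\infty$.*

*(a) If $I_k$ is nonsingular and $G_k\sim\mathcal N(0,I_k^{-1})$, then for every $\eta>0$,*
$$\liminf_{N\to\infty}\mathcal R_N(\eta)\ge\mathbb E[\ell(G_k)].$$

*(b) If in addition $\sqrt N\delta_N^{k+1}\tau_N\to0$ and $p>2k+2$, then*
$$\lim_{\eta\downarrow0}\limsup_{N\to\infty}\mathcal R_N(\eta)=\mathbb E[\ell(G_k)].$$
*The estimator (5) with weight $\Gamma_L$ approaches this value as $L\to\infty$.*

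*(c) If $I_k$ is singular, the parametric rate is unattainable: for all $\eta,x>0$,*
$$\liminf_{N\to\infty}\ \inf_{\tilde\beta}\ \sup_{\mathcal P_N(\eta)}P\big(\sqrt N|\tilde\beta-\beta|>x\big)\ge\tfrac12.\tag{6}$$

The theorem also gives the optimal length of a confidence interval. Suppose an interval for $\beta_j$ has uniform asymptotic coverage $1-\alpha$, and its length is at most $2x/\sqrt N$ with probability tending to one uniformly. Applying (a) to its midpoint shows that
$$x\ge\Phi^{-1}(1-\alpha/2)\,(I_k^{-1})_{jj}^{1/2}.$$
Under the conditions of (b), the Wald interval based on (5) approaches this length.

The reason for the lower bound is as follows. An irregular learning error in $m_A$ acts like a hidden variable of size $\delta_N$ that is added to the instrument. An error in $g$ may depend on this hidden variable. Seen through the noise $\varepsilon$, an error of size $\tau_N$ can then imitate any element of $\mathcal B_k$ at amplitude $\delta_N^k\tau_N$. This exceeds the effect of moving $\beta$ by $N^{-1/2}$, so the component $f_k$ of the first stage carries no usable information.

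The least favorable laws only reweight $\kappa_{r,w}$ or shift $Y$. All lower bounds in this section therefore remain true in submodels such as $X=A$ or $X\in\{0,1\}$, provided $\kappa$ respects the restriction.

### 4.1 Selecting the Order $k$

Emmenegger and Bühlmann select between estimators by comparing estimated variances. One may hope to select $k$ from the data too, and so to pay for slow learners only when they are slow. This is impossible.

**Corollary 4.2.** *Let $d=1$ in Theorem 4.1(a). There are laws $Q_N$ in model (1) that converge to $P_0$ in total variation, have $m_A=m_A^0$ exactly, and satisfy the following. Every confidence interval with uniform asymptotic coverage $1-\alpha$ on $\mathcal P_N(\eta)$ has*
$$\liminf_{N\to\infty}\sqrt N\,\mathbb E_{Q_N}[\text{length}]\ge\frac{2\{(1-\alpha)x_\alpha+\Phi'(x_\alpha)\}}{\sqrt{I_k}},\qquad x_\alpha=\Phi^{-1}(1-\alpha).$$

For $\alpha=0.05$, this is 85% of the optimal Wald length of order $k$, although DML has no learning bias under $Q_N$.

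### 4.2 Gaussian Noise

For Gaussian noise, we can also give the rate in the singular case. We further show that the norm in Theorem 4.1(b) cannot be weakened to $L^2$.

**Theorem 4.3.** *Suppose Assumption 2.1 holds with $d=1$ and Gaussian $\varepsilon$. Let $\delta_N=N^{-a}$ and $\tau_N=N^{-b}$, where $a\ge b>0$.*

*(a) Let each $f(\cdot,w)$ be a polynomial of degree at most $\nu\ge1$, with degree exactly $\nu$ on a set of positive probability. If $p>2\nu$ and $\nu a+b<\frac12$, then the minimax rate on $\mathcal P_N(\eta)$ is $\delta_N^\nu\tau_N$ for all small $\eta$. That is, some estimator has error $O_P(\delta_N^\nu\tau_N)$ uniformly, and for some $c>0$,*
$$\liminf_{N\to\infty}\ \inf_{\tilde\beta}\ \sup_{\mathcal P_N(\eta)}P\big(|\tilde\beta-\beta|>c\,\delta_N^\nu\tau_N\big)\ge\tfrac12.$$

*(b) If $p=2$ and $a=b<\frac14$, then (6) holds for every first stage.*

For $\nu=1$, part (a) is a version of the Gaussian barrier of Jin et al. (2025). In general, the degree of the first stage is exactly the attainable order of robustness to errors in $m_A$.

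## 5 Examples

Let $d=q=1$, let $\sigma^2$ be constant, and take a reference law with $m_A^0=0$. Table 1 gives the share $I_k/I_0$ of the classical information that remains when $\delta_N=\tau_N=N^{-a}$.

**Table 1.** Remaining information $I_k/I_0$.

| First stage | Noise | $k=0$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|---|
| | | $\frac14<a<\frac12$ | $\frac16<a<\frac14$ | $\frac18<a<\frac16$ | $\frac1{10}<a<\frac18$ |
| $A$ | Gaussian | 1 | 0 | 0 | 0 |
| $A$ | Laplace | 1 | 1/2 | 1/2 | 1/2 |
| $A$ | uniform | 1 | 1 | 1 | 1 |
| $\mathbf 1\{A>0\}$ | Gaussian | 1 | 0.36 | 0.36 | 0.26 |
| $\lvert A\rvert$ | Gaussian | 1 | 1 | 0.12 | 0.12 |

The first three rows follow from Proposition 2.3. The space $\mathcal B_1$ contains a nonconstant function if and only if $\mathcal J<\infty$. It is then spanned by $1$ and $s=-\rho'/\rho$. Since $\mathbb E[\varepsilon s(\varepsilon)]=1$ and $\mathbb E[s(\varepsilon)^2]=\mathcal J$, we obtain (2), with the convention $1/\infty=0$.

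For uniform noise, $\pi(-\partial)\rho$ is not a function unless $\pi$ is constant. Hence $\mathcal B_k=\mathcal B_0$, and slow learners cost nothing. For Laplace noise, it is not a function if $\pi$ has degree two or more. Half of the information is lost at $N^{-1/4}$, and none afterwards.

The last two rows follow from Hermite expansions for standard Gaussian noise. The indicator has variance $1/4$, and its squared orthonormal coefficients of degrees $1,2,3$ are $1/(2\pi)$, $0$, and $1/(12\pi)$. The absolute value has variance $1-2/\pi$, and the corresponding numbers are $0$, $1/\pi$, and $0$. For the threshold treatment, learners of rate $N^{-1/9}$ thus roughly double the optimal interval length.

## 6 Conclusion

We determined the optimal asymptotic variance for the linear coefficient of a partially linear endogenous model with black-box learners. The rate $N^{-1/4}$ is the first in a sequence of thresholds. At each threshold, an explicit part of the first stage is lost, and the rest can be used by an instrumental variable estimator based on residual moments.

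The results have limits. They require additive independent instrument noise, which excludes binary instruments with a varying propensity. They require error bounds in a norm stronger than $L^2$, and Theorem 4.3(b) shows that this cannot be avoided in general. Full conditional independence of $U$ and $A$, or known smoothness of the nuisance functions, may allow smaller variances. Finally, we have not determined the constant exactly at the thresholds, where $\sqrt N\delta_N^k\tau_N$ has a finite positive limit.

## Appendix A Proofs of Section 2

*Proof of Proposition 2.3.* For $s\in L^2(\rho)$, put $\Psi_s(z)=\mathbb E[s(\varepsilon)e^{z\cdot\varepsilon}]$. By the Cauchy–Schwarz inequality, $\Psi_s$ is holomorphic on the tube $|\operatorname{Re}z|<c/2$. By (3), the Taylor coefficients of $\Psi_s/\Psi_1$ at zero are $\mathbb E[s(\varepsilon)a_\gamma^\varepsilon(\varepsilon)]/\gamma!$.

Thus $s\in\mathcal B_k$ if and only if $\Psi_s=\pi_s\Psi_1$ near zero for a polynomial $\pi_s$ of degree at most $k$. By the identity theorem, this is equivalent to the same equation on the whole tube, and also to (4). Equation (4) is the Fourier transform of $s\rho=\pi_s(-\partial)\rho$. Since $\pi_s$ determines $s$, the space $\mathcal B_k$ has finite dimension. ∎

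*Proof of Proposition 2.4.* By definition, $t^TI_kt=0$ if and only if $s=t^Tf(\cdot,w)$ lies in $\mathcal B_k$ for almost all $w$.

(a) The tube is now all of $\mathbb C^q$. If $s\in\mathcal B_k$ is bounded, then $\pi_s=\Psi_s/\Psi_1$ is bounded on $\mathbb R^q$ and hence constant. So $s\in\mathcal B_0$, and $t^TI_kt=0$ implies $t^TI_0t=0$.

(b) For Gaussian $\rho$, the map $\pi\mapsto\pi(-\partial)\rho/\rho$ is a bijection of the polynomials of degree at most $k$.

(c) The slope of $f$ is nonzero with positive probability because $I_0>0$. If $I_k=0$, then $r\mapsto r$ lies in $\mathcal B_k$, so $\Psi_1'/\Psi_1$ is a polynomial. The characteristic function of $\varepsilon$ is then the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), a nondegenerate law with this property is Gaussian. ∎

## Appendix B Proofs of Section 3

**Lemma B.1.** *Let $\varepsilon$ and $\Delta$ be independent, with finite moments. Then*
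$$\mathbb E[a_\gamma^{\varepsilon+\Delta}(\varepsilon+x)]=a_\gamma^\Delta(x)\quad\text{and}\quad\|a_\gamma^\Delta(\Delta)\|_2\le C_\gamma\big\||\Delta|^{|\gamma|}\big\|_2 .$$

*Proof.* The moment series of $\varepsilon+\Delta$ is the product of those of $\varepsilon$ and $\Delta$. Evaluating (3) at $\varepsilon+x$ and taking expectations cancels the first factor. This proves the identity.

By (3), $a_\gamma^\Delta(x)$ is a linear combination, with universal coefficients, of products $x^{\gamma_0}\mathbb E[\Delta^{\gamma_1}]\cdots\mathbb E[\Delta^{\gamma_j}]$ with $\gamma_0+\cdots+\gamma_j=\gamma$. At $x=\Delta$, each product has $L^2$ norm at most $\|\Delta\|_{2|\gamma|}^{|\gamma|}$ by Lyapunov's inequality. ∎

*Proof of Theorem 3.2.* Consider one fold, of size $n$, and condition on its training data. We have $\hat R_A=\varepsilon+\Delta_A(W)$, and the two summands are independent. Moreover,
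$$\hat U:=\hat R_Y-\hat R_X^T\beta=U+\Delta_U(W),\qquad\Delta_U=\Delta_Y-\Delta_X^T\beta .$$
By interpolation, the learning errors and $\hat\Gamma-\Gamma$ are $o_P(1)$ in every $L^j$ with $j<\infty$. Let $\bar a$ be the vector of Appell polynomials of degrees $k+1,\ldots,L$ of the population law of $\hat R_A$. By Chebyshev's inequality, the coefficients of $\hat a-\bar a$ are $O_P(n^{-1/2})$. The coefficients of $\bar a-a$ are $o_P(1)$.

First, we replace $\hat a$ by $\bar a$. Each coordinate of $n^{-1/2}\sum_i\hat\Gamma(W_i)(\hat a-\bar a)(\hat R_{A,i})\hat U_i$ is a finite sum of terms
$$O_P(1)\cdot\frac1n\sum_i\hat\Gamma_{jl}(W_i)\hat R_{A,i}^\gamma\hat U_i .$$
The average has conditional variance $O_P(1/n)$. Because $\mathbb E[U|A,W]=0$, its conditional mean is $\mathbb E[\hat\Gamma_{jl}\hat R_A^\gamma\Delta_U]=o_P(1)$. These terms are therefore $o_P(1)$.

Second, we bound the bias. By Lemma B.1, the vector $\mathbb E[\bar a(\hat R_A)|W]$ has entries $a_\gamma^{\Delta_A}(\Delta_A)$. Define $j<\infty$ by $\frac{k+1}p+\frac1j=\frac12$. For $|\gamma|>k$, Hölder's inequality gives
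$$\big\||\Delta_A|^{|\gamma|}\big\|_2\le\|\Delta_A\|_p^{k+1}\big\||\Delta_A|^{|\gamma|-k-1}\big\|_j=O_P(\delta_N^{k+1}).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E[\hat\Gamma\bar a(\hat R_A)\hat U]=\mathbb E\big[\hat\Gamma\,\mathbb E[\bar a(\hat R_A)|W]\,\Delta_U\big]=O_P(\delta_N^{k+1}\tau_N).$$

Third, Hölder's inequality gives $\|\hat\Gamma\bar a(\hat R_A)\hat U-hU\|_2=o_P(1)$, and $\mathbb E[hU]=0$. Combining the three steps with Chebyshev's inequality yields
$$\frac1n\sum_i\hat h_i\hat U_i=\frac1n\sum_ih_iU_i+O_P(\delta_N^{k+1}\tau_N)+o_P(n^{-1/2}).$$

The same moment bounds give $\hat J=\mathbb E[h(X-m_X)^T]+o_P(1)$. The expectation equals $J$ because $\mathbb E[h|W]=0$. Averaging over the folds proves the expansion.

In particular, $\hat\beta-\beta=o_P(1)$. Hölder's and Chebyshev's inequalities then give $\hat\Omega=\Omega+o_P(1)$. Asymptotic normality follows from Lyapunov's central limit theorem. ∎

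*Proof of Proposition 3.3.* The entries of $a$ are linearly independent polynomials and $\varepsilon$ has a density, so $\mathbb E[a(\varepsilon)a(\varepsilon)^T]$ is positive definite. Since $\sigma^2\ge c$ and $f$ has uniform polynomial growth, $\Gamma_L$ is bounded. Substitution gives $J=\Omega$.

Fix $t$ and $w$, and put $F=t^Tf(\cdot,w)$. The contribution of $w$ to $t^TI_{k,L}t$ is
$$\max_u\ \mathbb E\big[2u(\varepsilon)F(\varepsilon)-\sigma^2(\varepsilon,w)u(\varepsilon)^2\big],$$
where $u$ runs over the span of the entries of $a$.

Let $u^*=t^T(f-f_k)(\cdot,w)/\sigma^2(\cdot,w)$. By the definition of $f_k$, we have $u^*\in\mathcal B_k^\perp$. For $u\in\mathcal B_k^\perp$, the objective equals $\mathbb E[\sigma^2u^{*2}]-\mathbb E[\sigma^2(u-u^*)^2]$. The spans increase with $L$, their union is dense in $\mathcal B_k^\perp$, and $\sigma^2$ is bounded. Hence the maxima increase to $\mathbb E[\sigma^2u^{*2}]$. Monotone convergence in $w$ completes the proof. ∎

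## Appendix C Proofs of Section 4

The first lemma transfers an element of $\mathcal B_k$ from the noise to a small hidden shift.

**Lemma C.1.** *Let $Z\in\mathbb R^q$ have independent standard logistic coordinates and be independent of $\varepsilon$. For $s\in\mathcal B_k$ and $0<\delta\le1$, there is a function $v_s$ with $\sup|v_s|\le C_s\delta^{-k}$ and*
$$\mathbb E[v_s(Z)\,|\,\varepsilon+\delta Z]=\mathbb E[s(\varepsilon)\,|\,\varepsilon+\delta Z].$$
*The right-hand side converges to $s(\varepsilon)$ in $L^2$ as $\delta\to0$.*

*Proof.* Let $\psi$ be the density of $Z$, and set $v_s=\big(\pi_s(-\delta^{-1}\partial)\psi\big)/\psi$. Each ratio $\partial^\gamma\psi/\psi$ is a polynomial in the logistic distribution functions of the coordinates, and is therefore bounded. This gives the bound on $v_s$.

For $z\in i\mathbb R^q$, integration by parts gives $\mathbb E[v_s(Z)e^{z\cdot\delta Z}]=\pi_s(z)\mathbb E[e^{z\cdot\delta Z}]$. Put $R=\varepsilon+\delta Z$. By independence and (4),
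$$\mathbb E[v_s(Z)e^{z\cdot R}]=\pi_s(z)\mathbb E[e^{z\cdot R}]=\mathbb E[s(\varepsilon)e^{z\cdot R}].$$
The identity follows from the uniqueness of Fourier transforms.

For any bounded Lipschitz function $\tilde s$, the optimality of conditional expectation gives
$$\|\mathbb E[s(\varepsilon)|R]-s(\varepsilon)\|_2\le\|\tilde s(R)-s(\varepsilon)\|_2\le\|\tilde s(\varepsilon)-s(\varepsilon)\|_2+O(\delta).$$
Such functions are dense in $L^2(\rho)$, which proves the convergence. ∎

### C.1 A General Construction

All our lower bounds use one construction. Its ingredients are:

- a random label $Z$, independent of $(\varepsilon,W)$, and a shift $D=D(Z)\in\mathbb R^q$;
- a function $v(z,w)\in\mathbb R^d$ with $|v(z,w)|\le\bar v(z)$;
- a small vector $\theta\in\mathbb R^d$ and a large number $M$.

Put $R=\varepsilon+D$, and define
$$e(z,r,w)=\theta^T\big(f(r,w)-v(z,w)\big),\qquad F=f(R,W)-\mathbb E[v(Z,W)|R,W].$$
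Then $|e(Z,R,w)|\le\bar e:=|\theta|\big(C(1+|\varepsilon|+|D|)^C+\bar v(Z)\big)$ for all $w$.

We write $\kappa[\cdot]$ for expectation under $\kappa_{r,w}$, and $U=Y-X^T\beta_0-g^0(w)$ as in Assumption 2.1. Let $U^M$ be $U$ clipped to $[-M,M]$, and set
$$\phi=\frac{U^M-\kappa[U^M]}{\kappa[UU^M]},\qquad\chi=\kappa[\phi X].$$
For large $M$, Assumption 2.1 gives
$$\kappa[\phi]=0,\quad\kappa[\phi U]=1,\quad|\phi|\le C\min(M,1+|U|),\quad|\chi|\le C.$$
Moreover, $\kappa[\phi^2]\to\sigma^{-2}$ uniformly in $(r,w)$ as $M\to\infty$.

Let $\Lambda=e/(1-\theta^T\chi)$. Choose a constant $c_0>0$ such that $|e|\le c_0/M$ implies $|\Lambda\phi|\le1/2$. We define a new conditional law $\kappa^\theta_{z,r,w}$ of $(X,Y)$:

- if $|e|\le c_0/M$, it is $(1+\Lambda\phi)\kappa_{r,w}$;
- otherwise, it is the law of $(X,Y+e)$ under $\kappa_{r,w}$.

In the first case, the means of $U$ and $X$ are $\Lambda$ and $f+\Lambda\chi$. In the second case, they are $e$ and $f$. In both cases,
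$$\kappa^\theta_{z,r,w}\big[Y-X^T(\beta_0+\theta)\big]=g^0(w)+e-\theta^Tf=g^0(w)-\theta^Tv(z,w).\tag{7}$$

Let $Q_\theta$ be the law of $(A,W,X,Y)$ when $A=m_A^0(W)+R$ and $(X,Y)$ is drawn from $\kappa^\theta_{Z,R,W}$. The label $Z$ is not observed. Since $\Lambda$ is linear in $e$, averaging $(1+\Lambda\phi)\kappa$ over $Z$ given $(R,W)$ produces the signed measure
$$\Big(1+\frac{\theta^TF\phi}{1-\theta^T\chi}\Big)Q_0.\tag{8}$$
Hence $Q_\theta$ agrees with (8) on the set of $(r,w)$ where $|e|\le c_0/M$ for all $z$. In general, their distance in variation norm is at most
$$C\,\mathbb E\big[(1+\bar e)\mathbf 1\{\bar e>c_0/M\}\big].\tag{9}$$

The next lemma hides the label in $W$.

**Lemma C.2.** *There is a randomly indexed family of laws $P_\xi$ such that*
$$\operatorname{TV}\big(\mathbb E_\xi[P_\xi^{\otimes N}],Q_\theta^{\otimes N}\big)\le1/N.$$
*Every $P_\xi$ satisfies model (1) with coefficient $\beta_0+\theta$ and with the same law of $(\varepsilon,W)$ as $P_0$. Under every $P_\xi$,*
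$$\|m_A-m_A^0\|_p=\|D\|_p,\qquad\|m_X-m_X^0\|_p+\|m_Y-m_Y^0\|_p\le C\big\||D|(1+|D|)^C\big\|_p+C\|\bar e\|_p,$$
$$\operatorname{TV}(P_\xi,P_0)\le\mathbb E[\omega(D)]+CM\,\mathbb E[\bar e],$$
*where $\omega(x)=\operatorname{TV}(\varepsilon+x,\varepsilon)$ tends to zero as $x\to0$. The moments of $(A,X,Y)$ are bounded in terms of $P_0$ and the moments of $D$ and $\bar e$.*

*Proof.* Since $W$ has no atoms, there is a measurable map $T$ such that $T(W)$ is uniform on $[0,1)$. Let $\zeta$ map the uniform law to the law of $Z$. For independent uniform variables $\xi_0,\ldots,\xi_{N^3-1}$, put
$$z_\xi(w)=\zeta\Big(\big(N^3T(w)+\xi_{\lfloor N^3T(w)\rfloor}\big)\bmod1\Big).$$
For every fixed $\xi$, the variable $z_\xi(W)$ has the law of $Z$. Define $P_\xi$ in the same way as $Q_\theta$, with $z_\xi(W)$ in place of $Z$. Then $m_A=m_A^0+D(z_\xi)$, and the right-hand side of (7) is a function of $w$ alone. So model (1) holds.

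Suppose $W_1,\ldots,W_N$ lie in distinct cells $\lfloor N^3T(W_i)\rfloor$. Then, given the $W_i$ and for random $\xi$, their labels are independent copies of $Z$. Two observations share a cell with probability at most $1/N$. This proves the first claim.

Under $P_\xi$, the conditional mean of $X$ given $(A,W)$ differs from $f(R,W)$ by at most $C\bar e$. The bound on $m_X-m_X^0$ follows from Assumption 2.1(3) and Jensen's inequality. By (7), we have $m_Y=m_X^T(\beta_0+\theta)+g^0-\theta^Tv$, which gives the bound on $m_Y-m_Y^0$.

The laws of $(A,W)$ under $P_\xi$ and $P_0$ differ by at most $\mathbb E[\omega(D)]$. We have $\omega(x)\to0$ by continuity of translations in $L^1$. The conditional laws of $(X,Y)$ differ by at most $CM|e|$ in both cases of the construction. Finally, the construction either multiplies $\kappa$ by at most $3/2$ or shifts $Y$ by $e$, which bounds the moments. ∎

**Lemma C.3.** *Let $(Z,D,v)$ depend on $N$. Suppose that $D\to0$ in probability with bounded moments of every order, that $\sup|v|=o(\sqrt N)$, and that $\|F-F_\infty(\varepsilon,W)\|_2\to0$. Put $I=\mathbb E[F_\infty F_\infty^T/\sigma^2]$. For a suitable $M=M_N$, there are statistics $S_N$ that converge in law to $\mathcal N(0,I)$ under $Q_0^{\otimes N}$ and satisfy, for every fixed $t$,*
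$$\log\frac{dQ_{t/\sqrt N}^{\otimes N}}{dQ_0^{\otimes N}}=t^TS_N-\tfrac12t^TIt+o_P(1).\tag{10}$$
*Consequently,*
$$\operatorname{TV}\big(Q_{t/\sqrt N}^{\otimes N},Q_0^{\otimes N}\big)\to2\Phi\big(\sqrt{t^TIt}/2\big)-1.\tag{11}$$
*Moreover, $\operatorname{TV}(P_\xi,P_0)\to0$ uniformly in $\xi$ for $\theta=t/\sqrt N$.*

*Proof.* Take $\bar v=\sup|v|$, and let $M_N\to\infty$ so slowly that $M_N(N^{-1/4}+N^{-1/2}\bar v)\to0$. The last claim then follows from Lemma C.2.

For large $N$, formula (8) is exact on $\{|f(R,W)|\le N^{1/4}\}$. The law of $(R,W)$ does not depend on $\theta$, and $f(R,W)$ has bounded moments of every order. Hence all $N$ observations lie in this set with probability tending to one.

Since $\varepsilon$ has a density, continuity of translations gives
$$u(\varepsilon+D,W)-u(\varepsilon,W)\to0\quad\text{in probability, for every measurable }u.\tag{12}$$
Apply this to $u=\sigma^{-2}$. Under $Q_0$, the vectors $F\phi$ are then centered given $(R,W)$, and their covariance converges to $I$. Their squared norms are uniformly integrable, because those of $F$ are and $\kappa[\phi^4]$ is bounded.

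Set $S_N=N^{-1/2}\sum_iF_i\phi_i$. Lindeberg's theorem gives its limit. Uniform integrability also gives $\max_i|F_i\phi_i|=o_P(\sqrt N)$ and $N^{-1}\sum_iF_iF_i^T\phi_i^2\to I$ in probability. The factor $(1-\theta^T\chi)^{-1}=1+O(N^{-1/2})$ depends only on $(R,W)$, so it changes the linear term by a centered sum with vanishing variance. A second-order expansion of the logarithm proves (10).

Finally, the total variation distance equals $1-\mathbb E_{Q_0}[\min(1,\text{likelihood ratio})]$. Its limit under (10) is (11). ∎

In each application below, $|D|$ and $\bar e$ are eventually bounded by a fixed polynomial in $|\varepsilon|$ and the norm of a logistic or Gaussian vector. This determines the constants $B_j$ in the definition of $\mathcal P_N(\eta)$.

### C.2 Proofs of the Main Results

*Proof of Theorem 4.1(a) and (c).* Choose $\delta_N'=o(\delta_N)$ such that $\sqrt N(\delta_N')^k\tau_N\to\infty$. Let $Z$ be logistic as in Lemma C.1, and let $D=\delta_N'Z$.

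Write $f_k(r,w)=\sum_jb_j(w)s_j(r)$ for an orthonormal basis $(s_j)$ of $\mathcal B_k$. The functions $b_j$ are bounded, because $\sigma^2$ is bounded above and below and $f(\cdot,w)$ is bounded in $L^2(\rho)$. Put
$$v(z,w)=\sum_jb_j(w)v_{s_j}(z),$$
with $v_{s_j}$ from Lemma C.1 for $\delta=\delta_N'$. Then $\sup|v|\le C(\delta_N')^{-k}=o(\sqrt N\tau_N)$.

By (12) and the growth bound, $f(R,W)\to f(\varepsilon,W)$ in $L^2$. By Lemma C.1, $\mathbb E[v|R,W]\to f_k(\varepsilon,W)$ in $L^2$. Thus Lemma C.3 applies with $F_\infty=f-f_k$ and $I=I_k$.

For fixed $t$ and $\theta=t/\sqrt N$, we have $\||D|(1+|D|)^C\|_p=o(\delta_N)$ and $\|\bar e\|_p=o(\tau_N)$. By Lemmas C.2 and C.3, all pairs $(P_\xi,\beta_0+\theta)$ eventually lie in $\mathcal P_N(\eta)$. Since $\ell$ is bounded, the maximal risk of any estimator $\tilde\beta$ is at least
$$\mathbb E_{Q_{t/\sqrt N}}\big[\ell\big(\sqrt N(\tilde\beta-\beta_0)-t\big)\big]-o(1).$$

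We now use the Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). It states that, if (10) holds with nonsingular $I$, then every sequence of statistics $T_N$ satisfies
$$\sup_{\mathcal T\text{ finite}}\ \liminf_{N\to\infty}\ \max_{t\in\mathcal T}\ \mathbb E_{Q_{t/\sqrt N}}[\ell(T_N-t)]\ge\int\ell\,d\mathcal N(0,I^{-1}).$$
This proves (a).

If $I_k$ is singular, take $t$ in its kernel with $|t|>2x$. By (11), the distance between $Q_{t/\sqrt N}^{\otimes N}$ and $Q_0^{\otimes N}$ tends to zero. An estimator cannot be within $x/\sqrt N$ of both coefficients. Its two error probabilities therefore sum to at least $1-o(1)$, which proves (c). ∎

*Proof of Theorem 4.1(b).* Fix $L$ so large that $I_{k,L}$ is nonsingular. Use (5) with the learners $m_A^0,m_X^0,m_Y^0$ and the weight $\Gamma_L$. By a diagonal argument, it suffices to evaluate its risk along an arbitrary sequence $(P_N,\beta_N)\in\mathcal P_N(\eta_N)$ with $\eta_N\to0$.

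Consider the matrices $J$ and $\Omega$ under $P_N$. In their integrands, replace $\varepsilon$ by $A-m_A^0(W)$, and replace the structural error by $Y-m_Y^0(W)-(X-m_X^0(W))^T\beta_0$. By Hölder's inequality and the moment bounds, this changes them by $o(1)$.

The new integrands are fixed functions of an observation and have bounded second moments. Since $\operatorname{TV}(P_N,P_0)\to0$, both matrices converge to $I_{k,L}$. Hence Assumption 3.1 holds, and Theorem 3.2 shows that $\sqrt N(\hat\beta-\beta_N)$ converges in law to $\mathcal N(0,I_{k,L}^{-1})$.

The risk therefore converges to $\int\ell\,d\mathcal N(0,I_{k,L}^{-1})$. By Proposition 3.3, this tends to $\mathbb E[\ell(G_k)]$ as $L\to\infty$. Part (a) gives the reverse inequality. ∎

*Proof of Corollary 4.2.* We use the argument of Pratt (1961). Let $Q_N$ be the law $Q_0$ from the proof of Theorem 4.1(a). It satisfies (1) with $m_A=m_A^0$ and noise $\varepsilon+\delta_N'Z$, and it converges to $P_0$ in total variation.

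By Lemma C.2, the interval contains $\beta_0+t/\sqrt N$ with probability at least $1-\alpha-o(1)$ under $Q_{t/\sqrt N}$. By (10) and the Neyman–Pearson lemma, it contains this point with probability at least $\Phi(x_\alpha-|t|\sqrt{I_k})-o(1)$ under $Q_N$. The scaled expected length is the integral of this probability over $t$. Fatou's lemma and the identity $\int_0^\infty\Phi(x-y)\,dy=x\Phi(x)+\Phi'(x)$ give the claim. ∎

*Proof of Theorem 4.3(a).* For the upper bound, take $k=\nu-1$ and $L=\nu$. The first stage has a nonzero Hermite component of degree $\nu$ with positive probability, so $I_{\nu-1,\nu}>0$. The proof of Theorem 4.1(b) shows that $J$ and $\Omega$ stay bounded away from zero on $\mathcal P_N(\eta)$ for small $\eta$ and large $N$. Theorem 3.2 then gives the rate.

For the lower bound, let $Z$ be an independent copy of $\varepsilon$, and let $D=\delta'Z$ with $\delta'=c_1\delta_N$. After standardization, corresponding coordinates of the Gaussian vectors $Z$ and $R$ have correlation $\varrho=\delta'/\sqrt{1+\delta'^2}$. Conditional expectation given $R$ maps each Hermite polynomial of degree $j$ in the standardized $Z$ to $\varrho^j$ times the same polynomial in the standardized $R$.

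The coefficients of $f(\cdot,w)$ are bounded in $w$. Hence there is a polynomial $v(\cdot,w)$ with
$$\mathbb E[v(Z,w)|R]=f(R,w),\qquad|v(z,w)|\le C(\delta')^{-\nu}(1+|z|)^\nu.$$
In particular, $F=0$.

Keep $M$ fixed, and put $\theta=c_2\delta_N^\nu\tau_N$. Then $\bar e\le Cc_2c_1^{-\nu}\tau_N(1+|\varepsilon|+|Z|)^C$. Choose first $c_1$ and then $c_2$ small. By Lemma C.2, the families belonging to $0$ and to $\theta$ then lie in $\mathcal P_N(\eta)$ for large $N$.

Since $\tau_N=N^{-b}$ and $(\varepsilon,Z)$ is Gaussian, the quantity (9) is $o(1/N)$. As $F=0$, the measure (8) equals $Q_0$. Therefore $\operatorname{TV}(Q_\theta^{\otimes N},Q_0^{\otimes N})\to0$. The two-point argument from Theorem 4.1(c) proves the claim with $c=c_2/3$. ∎

*Proof of Theorem 4.3(b).* Let $x_1,x_2,\ldots$ be distinct points that are dense in the unit ball, and put $\rho_j(r)=\rho(r-x_j)/\rho(r)$. The span of these functions is dense in $L^2(\rho)$. Indeed, if $s$ is orthogonal to all of them, the analytic function $x\mapsto\mathbb E[s(\varepsilon+x)]$ vanishes on the ball. Its derivatives at zero give the Hermite coefficients of $s$, so $s=0$.

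Fix $l$. Let $f^{(l)}(r,w)=\sum_{j\le l}b_j(w)\rho_j(r)$ be the projection of $f(\cdot,w)$ on the span of $\rho_1,\ldots,\rho_l$ with respect to the weight $\rho/\sigma^2(\cdot,w)$. The functions $b_j$ are bounded. By dominated convergence,
$$I^{(l)}:=\mathbb E\big[(f-f^{(l)})^2/\sigma^2\big]\to0\quad\text{as }l\to\infty.$$

Since $a<1/4$, we can choose $\lambda_N$ with $N^{-1/2}\ll\lambda_N\ll\delta_N^2$. Let $Z$ equal each $j\in\{1,\ldots,l\}$ with probability $\lambda_N$, and let it equal $0$ otherwise. Set $D(j)=x_j$ and $v(j,w)=b_j(w)/\lambda_N$, and set $D(0)=0$ and $v(0,w)=0$.

The density $\bar\rho$ of $R$ satisfies $\bar\rho\ge(1-l\lambda_N)\rho$ and converges pointwise to $\rho$. Bayes' formula gives
$$\mathbb E[v|R,W]=f^{(l)}(R,W)\frac{\rho(R)}{\bar\rho(R)}.$$
All moments of $f(R,W)$ and $f^{(l)}(R,W)$ are bounded, and $R=\varepsilon$ with probability tending to one. Hence $F\to(f-f^{(l)})(\varepsilon,W)$ in $L^2$. Also $\sup|v|=O(1/\lambda_N)=o(\sqrt N)$, so Lemma C.3 applies with $I=I^{(l)}$.

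Let $\theta=t/\sqrt N$, and take $\bar v(z)=\sup_w|v(z,w)|$ in Lemma C.2. We have $|D|\le1$, $\|D\|_2=O(\lambda_N^{1/2})$, and $\|\bar e\|_2=O((N\lambda_N)^{-1/2})$. Both norms are $o(\delta_N)$, so the families lie in $\mathcal P_N(\eta)$ for $p=2$ and large $N$.

Fix $t>2x$. By (11) and the two-point argument, the left-hand side of (6) is at least $1-\Phi\big(t\sqrt{I^{(l)}}/2\big)$. Letting $l\to\infty$ completes the proof. ∎
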